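\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath}
\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb{E}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{From quadratic regression to Jordan algebras and Wishart distributions: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be independent irreducible random vectors of $\mathbb{R}^n$, $n>1$, whose Laplace transforms are finite on a common open set. Suppose that $\E(X|X+Y)=a(X+Y)$, and that the space of quadratic forms is a direct sum of $k$ nonzero subspaces on which $\E(q(X)|X+Y)=b_iq(X+Y)$, with distinct $b_i$. Letac and Weso{\l}owski proved that $k=2$ and that $X$ and $Y$ are Wishart for a simple Euclidean Jordan algebra structure on $\mathbb{R}^n$. We give a short proof of their full theorem from calculus and the first properties of Jordan algebras. It does not call on the theorems of Casalis, of Letac and Massam, or of Gindikin.
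\end{abstract}

\section{Introduction}

Take two independent Wishart matrices $X$ and $Y$, real symmetric of order $r\geq 2$, with a common scale parameter and shape parameters $p$ and $p'$. The regression of $X$ on $S=X+Y$ is $aS$, where $a=p/(p+p')$. The regression of a quadratic form $q(X)$ is in general not proportional to $q(S)$. It is so, with one constant for each family, for the forms
$$x\mapsto \tfrac12\tr^2(xs)+\tr(sxsx)\qquad\text{and}\qquad x\mapsto\tr^2(xs)-\tr(sxsx),$$
where $s$ is a symmetric matrix (Letac and Massam (1998)). Together these two families span all quadratic forms.

Letac and Weso{\l}owski (2011), abbreviated L.-W.\ below, found a converse which starts from a bare vector space of dimension $n>1$. For independent irreducible variables with exponential moments, regressions of this kind force the space to be a simple Euclidean Jordan algebra and the variables to be Wishart. The precise statement is Theorem 3.1 below. Their proof shows that the covariance is a homogeneous quadratic function of the mean, and then turns to the literature. The classification theorem of Casalis (1991) supplies the algebra and the laws, with shapes in the set described by Gindikin's theorem. The two spaces of forms are identified by means of the regression formulas of Letac and Massam (1998) and of an operator $\Psi$ constructed by Casalis and Letac (1996).

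The purpose of this note is to prove Theorem 3.1 without any of these results. Everything is read from the equation $\kappa''=P(\kappa')$ satisfied by the cumulant function $\kappa$ of $X$.
\begin{itemize}
\item The symmetry of $\kappa'''$ gives $L(x)P(x)=P(x,x^2)$, where $L(x)$ is multiplication by $x$. This one identity contains both the formula $P(x)=2L(x)^2-L(x^2)$ and the Jordan identity.
\item Along a line the equation is solved at sight. This gives the Laplace transform, its domain and the cone carrying the law.
\item The operator $\Psi$ is handed to us by the hypothesis, and its eigenvalues give $k$, $b_1$ and $b_2$. No conditional expectation of a Wishart variable has to be computed.
\item The Hessian of the determinant lies in the second eigenspace of $\Psi$. Euler's identity then locates $p$ and $p'$.
\end{itemize}
Section 3 contains the whole proof. Section 5, which the proof does not need, obtains the dimensions of the two spaces of forms in a few lines.

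\section{Some history of the problem}

\textsc{Regression characterizations.} Turning a regression hypothesis into a differential equation for a transform goes back to Laha and Lukacs (1960). Step 1 below is this standard reduction, and is essentially the first half of the proof of L.-W.

\vspace{4mm}\noindent
\textsc{Jordan algebras from convex functions.} That a homogeneous quadratic variance function belongs to a Wishart family was conjectured by Letac (1989) and proved by Casalis (1991). The conclusions of Steps 2 and 3 are therefore hers. The symmetry condition (\ref{sym}) is a standard tool in the study of variance functions. Building a product from the third derivative of a potential is also classical: it occurs in the Koecher--Vinberg theorem (see Chapter III of Faraut and Kor\'anyi (1994), abbreviated F.-K.) and in Hildebrand (2013). Catrina, Derdzinski and Stan (2026), working with a different, first order system, reach the Jordan identity as we do, from the fact that two symmetric operators with a symmetric product commute.

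\vspace{4mm}\noindent
\textsc{The operator $\Psi$.} It comes from Casalis and Letac (1996). Formula (\ref{psiP}), which we reprove, is Proposition 3.1 of Letac and Massam (1998), and the description of the eigenspaces is Theorem 5.2 of L.-W. I have not been able to consult the proofs in Casalis (1991) and in these two papers of 1996 and 1998, and individual computations below may overlap with theirs.

\vspace{4mm}\noindent
\textsc{The admissible shapes.} They were found by Gindikin (1975). Testing the law against a polynomial which is nonnegative on the cone is the idea of Shanbhag (1988) and of Casalis and Letac (1994). In the account by Sokal (2009), their argument uses the Cayley identity for $\det(\partial)$ and the existence of the law with the smallest shape. Step 5 keeps the idea and needs neither ingredient. Its test polynomials, the elementary symmetric functions, were used for real matrices by Graczyk, Ma{\l}ecki and Mayerhofer (2018) in connection with Wishart processes.

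\section{Main result}

Let $V$ be a real vector space of dimension $n>1$ and let $\Q$ be the space of quadratic forms on $V$. A random variable in $V$ is \emph{reducible} if its two components in some decomposition $V=V_1\oplus V_2$, with $V_1,V_2\neq\{0\}$, are independent. Otherwise it is \emph{irreducible}. A constant is independent of everything, so an irreducible variable is not carried by an affine hyperplane.

A \emph{Euclidean Jordan algebra} is a Euclidean space with a commutative bilinear product and a unit $e$, such that each operator $L(x):y\mapsto xy$ is symmetric and commutes with $L(x^2)$. Its quadratic map is $P(x)=2L(x)^2-L(x^2)$. It is \emph{simple} if it has no nontrivial ideal. We use the following textbook facts about a simple algebra of rank $r$. The symbol $\tr$ denotes the Jordan trace, and $\Tr$ the trace of an operator.
\begin{description}
\item[(J1)] (F.-K., III.1 and III.2.) Each $x$ can be written $\sum_{j=1}^r x_jc_j$ in some Jordan frame, that is, with primitive idempotents $c_j$ of sum $e$ such that $c_ic_j=0$ for $i\ne j$. Then $\tr x=\sum x_j$ and $\det x=\prod x_j$, and $\det$ is a homogeneous polynomial of degree $r$. The $x$ with all $x_j>0$ form an open convex cone $\Omega$. Its closure $\overline\Omega$ is the set of squares and is self-dual.
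\item[(J2)] (F.-K., II.3 and III.4.) The scalar product is a positive multiple of $\tr(xy)$, and $P(P(z)x)=P(z)P(x)P(z)$. On $\Omega$, the differentials of $\log\det x$ and of $x^{-1}$ are $v\mapsto\tr(x^{-1}v)$ and $-P(x^{-1})$.
\item[(J3)] (F.-K., IV.1 and IV.2.) Given a frame, $V$ is the orthogonal sum of the lines $\mathbb{R}c_j$ and of subspaces $V_{jl}$, $j<l$, whose common dimension is the Peirce constant $d=2d'>0$. If $w\in V_{jl}$, then $c_jw=c_lw=w/2$, $c_iw=0$ for the other $i$, and $w^2=\frac12\tr(w^2)(c_j+c_l)$.
\end{description}
For $\sigma\in\Omega$, a probability on $\overline\Omega$ is the \emph{Wishart distribution} $\gamma_{p,\sigma}$ if
\begin{equation}\label{wishart}
\int\exp(-\tr(\theta x))\,\gamma_{p,\sigma}(dx)=\left(\frac{\det(\sigma^{-1}+\theta)}{\det\sigma^{-1}}\right)^{-p},\qquad\theta\in\Omega.
\end{equation}
For matrices the right side is $\det(I+\theta\sigma)^{-p}$. Finally we put
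$$\Lambda_V=\{d',2d',\ldots,(r-1)d'\}\cup((r-1)d',\infty).$$

\vspace{4mm}\noindent
\textbf{Theorem 3.1 (Letac and Weso{\l}owski).} Let $\Q=\Q_1\oplus\cdots\oplus\Q_k$ with nonzero summands. Let $X$ and $Y$ be independent irreducible random variables in $V$ whose Laplace transforms are finite on a nonempty open set $\Theta\subset V^*$. Put $S=X+Y$, and assume that for a real $a$ and distinct reals $b_1,\ldots,b_k$:
\begin{enumerate}
\item $\E(X|S)=aS$;
\item $\E(q(X)|S)=b_iq(S)$ for all $i$ and all $q\in\Q_i$.
\end{enumerate}
Then $0<a<1$ and $k=2$. The space $V$ has a simple Euclidean Jordan algebra structure for which $X\sim\gamma_{p,\sigma}$ and $Y\sim\gamma_{p',\sigma}$, with $\sigma\in\Omega$ and $p,p'\in\Lambda_V$. Up to the order of the indices, $\Q_1$ and $\Q_2$ are spanned respectively by the forms
$$q_1^s(x)=\frac d2\tr^2(xs)+\tr((P(x)s)s),\qquad q_2^s(x)=\tr^2(xs)-\tr((P(x)s)s),$$
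where $s\in V$, and
\begin{equation}\label{abb}
a=\frac{p}{p+p'},\qquad b_1=a\,\frac{p+1}{p+p'+1},\qquad b_2=a\,\frac{p-\frac d2}{p+p'-\frac d2}.
\end{equation}

\vspace{4mm}\noindent
\textbf{Proof.} \textsc{Step 1: the differential equation.} Let $\kappa$ and $\kappa_Y$ be the logarithms of the Laplace transforms of $X$ and $Y$. By irreducibility their Hessians are positive definite. Fix $\theta_0\in\Theta$ and identify $V^*$ with $V$ by means of $\kappa''(\theta_0)$. The duality becomes a scalar product $\<\cdot,\cdot\>$ on $V$, and $\kappa''(\theta_0)=I$. Shrink $\Theta$ to a ball centered at $\theta_0$. We identify $\Q$ with the space $\F$ of symmetric operators by $q(x)=\<fx,x\>$, and write $\F_i$ for the image of $\Q_i$.

For $\theta\in\Theta$, let $\E_\theta$ be the expectation after reweighting by a density proportional to $\exp\<\theta,S\>$. This preserves the independence of $X$ and $Y$ and the conditional law of $X$ given $S$. Under $\E_\theta$, the variable $X$ has mean $m=\kappa'(\theta)$ and covariance $\kappa''(\theta)$. Condition 1 gives
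\begin{equation}\label{prop}
(1-a)\kappa'=a\kappa_Y'.
\end{equation}
Differentiating and using the positivity of both Hessians, we get $0<a<1$. Thus $S$ has mean $m/a$ and covariance $\kappa''/a$. For $f\in\F_i$, condition 2 now gives
$$\Tr(f\kappa'')+\<fm,m\>=b_i\left(a^{-1}\Tr(f\kappa'')+a^{-2}\<fm,m\>\right).$$
As $\theta$ varies, $m$ fills an open set. Hence $b_i\neq a$, for otherwise every form of $\Q_i$ would vanish on that set. Therefore
\begin{equation}\label{eig}
\Tr(f\kappa'')=\lambda_i\<fm,m\>\quad(f\in\F_i),\qquad\text{where }\lambda_i=\frac{b_i-a^2}{a(a-b_i)}.
\end{equation}
The $\lambda_i$ are distinct, because the $b_i$ are and $a\ne a^2$. Let $T$ be the endomorphism of $\F$ equal to $\lambda_i$ on $\F_i$. Define a homogeneous quadratic map $P:V\to\F$ by
\begin{equation}\label{defP}
\Tr(fP(x))=\<T(f)x,x\>\qquad\text{for all }f\in\F.
\end{equation}
Then (\ref{eig}) says that $\kappa''=P(\kappa')$ on $\Theta$.

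\vspace{4mm}\noindent
\textsc{Step 2: the Jordan product.} Let $P(x,y)$ be the symmetric bilinear map with $P(x,x)=P(x)$, and put
$$e=\kappa'(\theta_0),\qquad L(x)=P(e,x),\qquad xy=L(x)y.$$
Then $L(e)=P(e)=I$ and $P(e+tx)=I+2tL(x)+t^2P(x)$. The derivative of $\kappa''v$ in the direction $u$ is $2P(m,P(m)u)v$, and it is symmetric in $u$ and $v$. Since $m$ fills an open set, we have the polynomial identity
\begin{equation}\label{sym}
P(x,P(x)u)v=P(x,P(x)v)u\qquad(x,u,v\in V).
\end{equation}
For $x=e$ it reads $uv=vu$. So the product is commutative, with unit $e$.

Next take $v=e$ and $x=e+ty$ in (\ref{sym}). The coefficients of $t$ give $P(y,u)e+2yu=3yu$, that is, $P(y,u)e=yu$. In particular $P(x)e=x^2$, and (\ref{sym}) with $v=e$ becomes
\begin{equation}\label{key}
L(x)P(x)=P(x,x^2).
\end{equation}
Replace $x$ by $e+tx$ in (\ref{key}). The coefficients of $t^2$ give $P(x)+2L(x)^2=L(x^2)+2P(x)$, so
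$$P(x)=2L(x)^2-L(x^2).$$
By (\ref{key}), the symmetric operators $L(x)$ and $P(x)$ have a symmetric product, so they commute. Hence $L(x)$ commutes with $L(x^2)$. Thus $V$ is a Euclidean Jordan algebra and $P$ is its quadratic map.

An ideal $W$ is stable under every $L(x)$, hence under $\kappa''=P(\kappa')$. The mixed derivatives of $\kappa$ between $W$ and $W^\perp$ then vanish, so the components of $X$ in $W$ and $W^\perp$ are independent under $\E_{\theta_0}$. The weight $\exp\<\theta_0,X\>$ factorizes, so they are also independent under $\E$. By irreducibility $W$ is trivial, and $V$ is simple. By (J2) we can define $p,p'>0$ by
$$\<x,y\>=p\tr(xy),\qquad a=p/(p+p').$$

\vspace{4mm}\noindent
\textsc{Step 3: the laws.} Let $u=\sum u_jc_j$ be any element of $V$, written as in (J1). The curves $\kappa'(\theta_0+tu)$ and $\sum(1-tu_j)^{-1}c_j$ both solve $\dot x=P(x)u$ with $x(0)=e$, so they agree for small $t$. Taking the scalar product with $u$ and integrating, we get for small $t$
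\begin{equation}\label{line}
\E_{\theta_0}\exp(t\<u,X\>)=\prod_{j=1}^r(1-tu_j)^{-p}.
\end{equation}
So under $\E_{\theta_0}$ the variable $\<u,X\>$ has the law of $\sum u_jG_j$, where the $G_j$ are independent standard gamma variables of shape $p$.

This has two consequences. First, $\<u,X\>\geq0$ almost surely for each $u\in\overline\Omega$. Using a countable dense set of such $u$ and self-duality, we get $X\in\overline\Omega$ almost surely. Second, $\E_{\theta_0}\exp\<u,X\>$ equals $\det(e-u)^{-p}$ if $e-u\in\Omega$, and is infinite otherwise. It is finite for $u=-\theta_0$, so $e+\theta_0\in\Omega$. Put $\sigma^{-1}=p(e+\theta_0)$. For $\theta\in\Omega$,
$$\E\exp(-\tr(\theta X))=\frac{\E_{\theta_0}\exp\<-\theta_0-\theta/p,X\>}{\E_{\theta_0}\exp\<-\theta_0,X\>}=\left(\frac{\det(\sigma^{-1}+\theta)}{\det\sigma^{-1}}\right)^{-p}.$$
Thus $X\sim\gamma_{p,\sigma}$. By (\ref{prop}), formula (\ref{line}) holds for $Y$ with exponent $-p'$, and the same lines give $Y\sim\gamma_{p',\sigma}$.

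\vspace{4mm}\noindent
\textsc{Step 4: the two eigenspaces.} Put $\Psi=pT$, and let $x\otimes y$ be the operator $v\mapsto\tr(yv)x$. The operators $s\otimes s$ span $\F$. By (\ref{defP}),
$$\<\Psi(s\otimes s)x,x\>=\<P(x)s,s\>=2\<xs,xs\>-\<x^2,s^2\>=\<P(s)x,x\>.$$
Hence $\Psi(s\otimes s)=P(s)$. The last display also shows that the operators
$$f_1^s=d'\,s\otimes s+P(s),\qquad f_2^s=s\otimes s-P(s)$$
represent the forms $pq_1^s$ and $pq_2^s$. We claim that
\begin{equation}\label{psiP}
\Psi(P(s))=d'\,s\otimes s+(1-d')P(s).
\end{equation}

Begin with $s=e$. For any basis $(e_\alpha)$ which is orthonormal for $\tr(xy)$, we have $\Psi(I)=\sum P(e_\alpha)$. Given a frame, choose the basis made of the $c_j$ and of $d$ unit vectors $w$ in each $V_{jl}$. We have $P(c_j)c_i=\delta_{ij}c_i$. By (J3), $P(w)$ sends $c_j$ to $c_l/2$, $c_l$ to $c_j/2$, and the other $c_i$ to $0$. Hence $\Psi(I)c_i=c_i+d'(e-c_i)$. The frame being arbitrary, (J1) gives $\Psi(I)=d'\,e\otimes e+(1-d')I$, which is (\ref{psiP}) for $s=e$.

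Now let $g=P(z)$. By (J2), $\Psi(gfg)=g\Psi(f)g$ when $f=x\otimes x$, hence for all $f\in\F$. Take $f=I$. Since $ge=z^2$ and $g^2=P(z^2)$, we obtain (\ref{psiP}) for $s=z^2$. The squares contain an open set and both sides of (\ref{psiP}) are polynomials, so the claim follows.

From (\ref{psiP}) we get $\Psi(f_1^s)=f_1^s$ and $\Psi(f_2^s)=-d'f_2^s$. These eigenvectors span $\F$, because $f_1^s+f_2^s=(1+d')\,s\otimes s$. Moreover $f_1^e\neq0$, and $f_2^e=e\otimes e-I\neq0$ because $n>1$. So $T$ has exactly two eigenspaces, spanned by the $f_1^s$ and by the $f_2^s$. But its eigenspaces are the $\F_i$. Therefore $k=2$ and, after renumbering, $\Q_i$ is spanned by the $q_i^s$, with
$$\lambda_1=1/p,\qquad\lambda_2=-d'/p.$$
By (\ref{eig}), $1+a\lambda_i=a(1-a)/(a-b_i)\ne0$ and $b_i=a^2(1+\lambda_i)/(1+a\lambda_i)$. This gives (\ref{abb}).

\vspace{4mm}\noindent
\textsc{Step 5: the shapes.} Call a homogeneous polynomial $h$ on $V$ \emph{admissible} if $h''(x)\in\F_2$ for all $x$. Directional derivatives of an admissible polynomial are admissible. We claim that if $h$ is admissible of degree $\ell$, then for all $\theta\in\Theta$
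\begin{equation}\label{mom}
\E_\theta h(X)=C_\ell\,h(m),\qquad C_\ell=\prod_{j=0}^{\ell-1}\left(1-\frac{jd'}{p}\right).
\end{equation}
This is clear for $\ell=0$. In coordinates orthonormal for $\<\cdot,\cdot\>$, every polynomial $g$ satisfies $\E_\theta(X_\alpha g(X))=(m_\alpha+\partial/\partial\theta_\alpha)\E_\theta g(X)$. Euler's identity and induction therefore give
$$\ell\,\E_\theta h(X)=\sum_\alpha\E_\theta\big(X_\alpha\,\partial_\alpha h(X)\big)=C_{\ell-1}\big(\ell h(m)+\Tr(h''(m)\kappa'')\big).$$
By (\ref{eig}) the last trace is $\lambda_2\<h''(m)m,m\>=\lambda_2\ell(\ell-1)h(m)$, which proves (\ref{mom}).

By (J2), the Hessian form of $\det$ at $x\in\Omega$ is $(\det x)\,q_2^{x^{-1}}$, which lies in $\Q_2$. The Hessian is polynomial in $x$, so $\det$ is admissible. For $\ell\leq r$, let $h_\ell$ be the derivative of $\det$ of order $r-\ell$ in the direction $e$. It is admissible, and it equals $(r-\ell)!$ times the $\ell$-th elementary symmetric function of the eigenvalues. Thus $h_\ell\geq0$ on $\overline\Omega$ and $h_\ell(e)>0$. Now (\ref{mom}) at $\theta_0$ gives $C_\ell\geq0$ for all $\ell\leq r$. If $(j-1)d'<p<jd'$ for some $j\in\{1,\ldots,r-1\}$, then $C_{j+1}<0$, a contradiction. Hence $p\in\Lambda_V$.

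Finally $\kappa_Y'=(p'/p)\kappa'$, so $\kappa_Y$ satisfies (\ref{eig}) on $\F_2$ with $-d'/p'$ in place of $\lambda_2$. The same argument gives $p'\in\Lambda_V$. \hfill$\square$

\section{Comments}
\begin{enumerate}
\item L.-W.\ assume $k\geq2$, and take the summands to be nonzero without listing this among the hypotheses. The inequality $k\geq2$ is not needed, since Step 4 derives $k=2$ from $n>1$.
\item We have not assumed that $0\in\Theta$, nor that $X$ is integrable. The conditional expectations in the theorem are integrals against the conditional law of $X$ given $S$. They converge almost surely because $X$ has moments of all orders under $\E_{\theta_0}$.
\item The regression conditions enter only in Step 1. Suppose that $n>1$ and that an irreducible $X$ satisfies $\kappa''=P(\kappa')$ on an open set, for some homogeneous quadratic $P$. Then (\ref{defP}) defines $T$, and the parts of Steps 2 to 5 which concern $X$ apply, with $\F_2$ the span of the $f_2^s$. This reproves the theorem of Casalis for such variables.
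\end{enumerate}

\section{The spaces $\Q_1$ and $\Q_2$: their dimensions}

L.-W.\ obtain these dimensions by computing the trace of $\Psi$ on a basis of $\F$ divided into eight cases. The cases can be avoided.

\vspace{4mm}\noindent
\textbf{Proposition 5.1.} In the situation of Theorem 3.1, the trace of $\Psi$ is $n^2/r$. Consequently
$$\dim\Q_2=\frac{n(n+1)}2-\dim\Q_1=\frac1{1+d'}\left(\frac{n(n+1)}2-\frac{n^2}r\right).$$

\vspace{2mm}\noindent
\textbf{Proof.} Extend $\Psi$ to all operators on $V$ by $\Psi(x\otimes y)=P(x,y)$. The extension vanishes on skew operators, so the trace is unchanged. From $P(x,y)=L(x)L(y)+L(y)L(x)-L(xy)$ we get $P(x,y)y=xy^2$. With $(e_\alpha)$ as in Step 4, the trace computed in the basis $(e_\alpha\otimes e_\beta)$ is
$$\sum_{\alpha,\beta}\tr\big(e_\alpha\,(P(e_\alpha,e_\beta)e_\beta)\big)=\sum_{\alpha,\beta}\tr(e_\alpha^2e_\beta^2)=\tr\Big(\big(\sum_\alpha e_\alpha^2\big)^2\Big).$$
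Now $\sum e_\alpha^2=\Psi(I)e=(1+(r-1)d')e$, which is $(n/r)e$ by (J3). So the trace is $n^2/r$. It also equals $\dim\Q_1-d'\dim\Q_2$, and the formula follows. \hfill$\square$

\section{References}

\noindent\textsc{Casalis, M.} (1991) `Les familles exponentielles \`a variance quadratique homog\`ene sont des lois de Wishart sur un c\^one sym\'etrique.' \textit{C. R. Acad. Sci. Paris S\'er. I Math.} \textbf{312}, 537--540.

\vspace{2mm}\noindent\textsc{Casalis, M. and Letac, G.} (1994) `Characterization of the Jorgensen set in generalized linear models.' \textit{Test} \textbf{3}, 145--162.

\vspace{2mm}\noindent\textsc{Casalis, M. and Letac, G.} (1996) `The Lukacs--Olkin--Rubin characterization of Wishart distributions on symmetric cones.' \textit{Ann. Statist.} \textbf{24}, 763--786.

\vspace{2mm}\noindent\textsc{Catrina, F., Derdzinski, A. and Stan, A. I.} (2026) `Explicit descriptions of all 1-Meixner random vectors.' arXiv:2610.15226.

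\vspace{2mm}\noindent\textsc{Faraut, J. and Kor\'anyi, A.} (1994) \textit{Analysis on Symmetric Cones.} Oxford University Press.

\vspace{2mm}\noindent\textsc{Gindikin, S. G.} (1975) `Invariant generalized functions in homogeneous domains.' \textit{Funct. Anal. Appl.} \textbf{9}, 50--52.

\vspace{2mm}\noindent\textsc{Graczyk, P., Ma{\l}ecki, J. and Mayerhofer, E.} (2018) `A characterization of Wishart processes and Wishart distributions.' \textit{Stochastic Process. Appl.} \textbf{128}; arXiv:1607.00206.

\vspace{2mm}\noindent\textsc{Hildebrand, R.} (2013) `Hessian potentials with parallel derivatives.' arXiv:1303.7366.

\vspace{2mm}\noindent\textsc{Laha, R. G. and Lukacs, E.} (1960) `On a problem connected with quadratic regression.' \textit{Biometrika} \textbf{47}, 335--343.

\vspace{2mm}\noindent\textsc{Letac, G.} (1989) `Le probl\`eme de la classification des familles exponentielles naturelles de $\mathbb{R}^d$ ayant une fonction variance quadratique.' \textit{Lecture Notes in Math.} \textbf{1379}, Springer, 192--216.

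\vspace{2mm}\noindent\textsc{Letac, G. and Massam, H.} (1998) `Quadratic and inverse regressions for Wishart distributions.' \textit{Ann. Statist.} \textbf{26}, 573--595.

\vspace{2mm}\noindent\textsc{Letac, G. and Weso{\l}owski, J.} (2011) `Why Jordan algebras are natural in statistics: quadratic regression implies Wishart distributions.' \textit{Bull. Soc. Math. France} \textbf{139}, 129--144; arXiv:1004.3148.

\vspace{2mm}\noindent\textsc{Shanbhag, D. N.} (1988) `The Davidson--Kendall problem and related results on the structure of the Wishart distribution.' \textit{Austral. J. Statist.} \textbf{30A}, 272--280.

\vspace{2mm}\noindent\textsc{Sokal, A. D.} (2009) `When is a Riesz distribution a complex measure?' arXiv:0906.3027.

\end{document}
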